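\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb, fullpage, hyperref}
\usepackage[authoryear, round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\vspace{0.35cm}\noindent\textit{#1}: }

\title{An Inverse Large Deviations Problem for Boundary Functionals of Reflecting Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of a reflecting diffusion can be recovered from the large deviations of its cumulative boundary reflection. We consider smooth, nondegenerate, obliquely reflecting diffusions on compact domains of dimension at least two. We prove that the rate functions of the boundary functionals supported in an arbitrarily small connected open piece of the boundary determine, up to time reversal, the exact stationary law of the times, places and amounts of reflection on that piece. They also determine the eigenvalues of the generator. Two diffusions with the same rate functions coincide, up to time reversal and a change of coordinates, in each of two cases: when both are reversible; and when the piece is the whole (connected) boundary and one of them satisfies an exact controllability condition, which holds automatically if its covariance is constant. The means and variances in the central limit theorem do not suffice for this conclusion.
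\end{abstract}

\section{Introduction}

In a stochastic system of limited capacity, the events that get recorded are often those that occur at the limits: a customer is turned away, a server idles, a firm is recapitalized. When the system is modeled by a reflecting diffusion $X=(X(t):t\ge0)$ on a domain $S$, such records are boundary functionals of the form
\[
A_r(t)=\int_0^t r(X(s))\,d\ell(s),
\]
where $\ell$ is the local time of $X$ on $\partial S$ and $r$ is a weight. \citet{GW} showed how to pass from the coefficients of $X$ to the long-run behavior of $A_r$. A generalized Poisson equation gives the mean $\alpha$ and variance $\eta^2$ in the central limit theorem (CLT), and a principal eigenvalue problem gives the rate function $I_r$ in the large deviations principle for $A_r(t)/t$. See \citet{Grebenkov} and \citet{DT} for related calculations in the physics literature.

We go in the opposite direction. Fix a connected open set $\Sigma\subseteq\partial S$, and suppose that $I_r$ is known for every smooth $r\ge0$ supported in $\Sigma$. Two problems arise.

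\head{The Boundary Problem} Determine the stationary law of the random measure
\begin{equation}\label{M}
\cM(dt,dx)=\delta_{X(t)}(dx)\,d\ell(t)\qquad\text{on }\mathbb{R}\times\Sigma,
\end{equation}
which records when, where and by how much $X$ is reflected on $\Sigma$.

\head{The Interior Problem} Determine the domain, drift, covariance and direction of reflection of $X$.

\vspace{0.35cm}
There are two evident obstructions. The data are unchanged by a change of coordinates that fixes $\Sigma$. They are also unchanged when the stationary process is run backwards, since $A_r(t)$ ignores the order of events. One might expect to lose much more, because a rate function retains only exponential orders of magnitude in the limit $t\to\infty$.

Our main result, Theorem \ref{boundary}, is that time reversal is the \emph{only} ambiguity in the boundary problem. This holds for every smooth nondegenerate reflecting diffusion on a compact domain in dimension $d\ge2$, however small $\Sigma$ is, and it requires neither reversibility nor a geometric hypothesis. In particular, the rate functions determine the exact stationary distribution of $A_r(t)$ at every finite $t$. They also determine all the eigenvalues of the generator, and so its spectral gap.

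Theorem \ref{interior} solves the interior problem in two settings. Within the class of reversible diffusions, the data on any $\Sigma$ determine the whole process up to a change of coordinates. If $\partial S$ is connected and $\Sigma=\partial S$, a diffusion with constant covariance, arbitrary drift and arbitrary oblique reflection is determined among \emph{all} smooth nondegenerate reflecting diffusions, up to the two obstructions. The same is true for variable covariance under an exact controllability condition. We do not settle the interior problem for non-reversible diffusions when that condition fails or when $\Sigma\ne\partial S$.

The closest earlier result is the inverse theorem of \citet{DV}. They recover an elliptic operator, up to an $h$-transform and passage to the adjoint, from its principal eigenvalues when potentials and domains may be varied throughout the state space. Here the interior cannot be probed at all. In one dimension, \citet{MR} recover a potential from one eigenvalue for infinitely many boundary conditions. In higher dimensions it is essential that $r$ vary along the boundary, since \citet{GHW} construct non-isometric manifolds with the same Robin spectrum for every constant parameter. \citet{SY} treat a different problem, in which the operator is known and the Robin coefficient is sought. The inverse boundary spectral theory of \citet{BK} and \citet{KL} starts from all the eigenvalues together with boundary values of the eigenfunctions. Our data consist of one eigenvalue for each $r$, and no eigenfunctions.

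The main work lies in crossing this gap. We concentrate $r$ near finitely many points and tune each piece to be nearly critical. The principal eigenvalue then reveals principal minors of a Green function. For finite matrices, principal minors determine the matrix up to diagonal similarity and transposition, unless certain blocks have rank one; see \citet{HL} and \citet{Loewy}. In our setting, unique continuation rules out such blocks. The interior problem is then treated by an adaptation of the boundary control method.

Section 2 introduces the model and its boundary Green function. Sections 3 and 4 treat the boundary and interior problems, respectively. Section 5 gives examples, including one in which the CLT fails to identify the model.

\section{Reflecting Diffusions and Their Boundary Green Functions}

We consider the solution of
\[
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t)+\gamma(X(t))\,d\ell(t),\qquad X(t)\in S,
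\]
where $B$ is a standard Brownian motion and $\ell$ is continuous, nondecreasing, and increases only when $X\in\partial S$; see \citet{LS}. All diffusions in this paper satisfy the following assumption.

\vspace{0.35cm}\noindent
A1: $S$ is the closure of a bounded connected open subset of $\mathbb{R}^d$, $d\ge2$, with $C^\infty$ boundary. The coefficients $\mu$, $\sigma$, $\gamma$ are $C^\infty$, the matrix $a=\frac12\sigma\sigma^T$ is positive definite on $S$, and $\gamma\cdot n>0$, where $n$ is the inward unit normal.

\vspace{0.35cm}
The normalization $|\gamma|=1$ of \citet{GW} is allowed but not imposed, since it is not preserved by changes of coordinates. Put $\cL=\sum a_{jl}\partial_j\partial_l+\mu\cdot\nabla$. For $r\in C^\infty(\partial S)$, there is a unique $\psi(r)\in\mathbb{R}$ for which
\begin{equation}\label{eigen}
\cL h=\psi(r)h\ \text{ in }S,\qquad \gamma\cdot\nabla h+rh=0\ \text{ on }\partial S
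\end{equation}
has a smooth, strictly positive solution, and this eigenvalue is algebraically simple; see, for example, \citet{Amann}. For $r\ge0$ and $\theta\in\mathbb{R}$, Theorem 3.1 of \citet{GW} and its proof give
\begin{equation}\label{mgf}
\frac1t\log E\exp(\theta A_r(t))\to\psi(\theta r)
\end{equation}
for every initial distribution.

The function $\theta\mapsto\psi(\theta r)$ is convex, and it is real analytic. Indeed, if $\gamma\cdot\nabla\varphi=-r$, the substitution $h=e^{\theta\varphi}\tilde h$ produces a fixed boundary condition and coefficients that are polynomial in $\theta$. By the G\"artner--Ellis theorem, $I_r(y)=\sup_\theta[\theta y-\psi(\theta r)]$. Knowing $I_r$ is therefore the same as knowing $\psi(\theta r)$ for all $\theta$, or merely for $\theta$ near $0$.

\head{Time Reversal} The stationary distribution $\pi$ has a smooth positive density $p$. Write
\[
\cL u=p^{-1}\operatorname{div}(p\,a\nabla u)+b\cdot\nabla u,\qquad \gamma=\varrho\,an+\tau,
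\]
where $\varrho>0$ and $\tau$ is tangent to $\partial S$. The measure $\nu$ defined by $\int r\,d\nu=E_\pi A_r(1)$ has density $p/\varrho$ with respect to surface measure, and stationarity says that $\int b\cdot\nabla u\,d\pi+\int\tau\cdot\nabla u\,d\nu=0$ for all smooth $u$. Set $\hL=\cL-2b\cdot\nabla$ and $\hat\gamma=\gamma-2\tau$. Integrating by parts and applying the last identity to a product, we get Green's formula
\begin{equation}\label{green}
\int_S v\,\cL u\,d\pi+\int_{\partial S}v\,\gamma\cdot\nabla u\,d\nu
=\int_S u\,\hL v\,d\pi+\int_{\partial S}u\,\hat\gamma\cdot\nabla v\,d\nu .
\end{equation}
The diffusion $\hat X$ with data $(\hL,\hat\gamma)$ satisfies A1 and is the time reversal of $X$; see \citet{Nagasawa}. Quantities attached to it carry a hat. It has the same $\pi$ and $\nu$. Applying \eqref{green} to the two positive eigenfunctions shows that $\hat\psi=\psi$. We call $X$ \emph{reversible} if $b=0$ and $\tau=0$.

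\head{The Boundary Green Function} For $\lambda>0$ and $r\in C^\infty(\partial S)$, let $G_\lambda r$ be the restriction to $\partial S$ of the solution of
\begin{equation}\label{resolvent}
\cL u=\lambda u\ \text{ in }S,\qquad \gamma\cdot\nabla u=-r\ \text{ on }\partial S.
\end{equation}
By It\^o's formula, $G_\lambda r(x)=E_x\int_0^\infty e^{-\lambda t}dA_r(t)$. Thus $G_\lambda$ preserves positivity, is analytic in $\lambda$, and satisfies
\begin{equation}\label{abel}
\lambda G_\lambda r(x)\to\int r\,d\nu\qquad\text{as }\lambda\downarrow0 .
\end{equation}
By \eqref{green}, $\hat G_\lambda$ is the adjoint of $G_\lambda$ in $L^2(\nu)$. We write $G_\lambda(x,y)$ for the kernel of $G_\lambda$ with respect to a fixed smooth positive measure $dy$. Four further properties will be needed.

\vspace{0.25cm}\noindent
(G1) \emph{For smooth $r\ge0$, $r\not\equiv0$, the rate function $I_r$ determines the spectral radius $\rho_\lambda(r)$ of $\varphi\mapsto G_\lambda(r\varphi)$ on $C(\operatorname{supp}r)$. This operator has a strictly positive eigenfunction with eigenvalue $\rho_\lambda(r)$.}

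To see this, note that $\psi(0)=0$ and that $\psi(\theta r)\ge\theta\int r\,d\nu$, by \eqref{mgf} and Jensen's inequality. So $\psi(\theta r)=\lambda$ for some $\theta>0$. The corresponding solution of \eqref{eigen} satisfies $h=\theta G_\lambda(rh)$ on $\partial S$. Since $h>0$, we get $\rho_\lambda(r)=1/\theta$.

\vspace{0.25cm}\noindent
(G2) \emph{$G_\lambda$ is a classical pseudodifferential operator of order $-1$ on $\partial S$, with principal symbol $(|\xi|_x-i\tau(x)\cdot\xi)^{-1}$ for a smooth family of Euclidean norms $|\cdot|_x$. The difference $G_\lambda-G_{\lambda'}$ has order $-3$.}

Indeed, $G_\lambda^{-1}$ is a positive multiple of the Dirichlet-to-Neumann map of $\cL-\lambda$, minus $\tau\cdot\nabla$. That map is elliptic of order $1$, and $\lambda$ first enters its symbol at order $-1$; see \citet{LU}.

\vspace{0.25cm}\noindent
(G3) \emph{Off the diagonal, $G_\lambda(x,y)$ is smooth and strictly positive. Near the diagonal it lies between two positive multiples of $k(|x-y|)$, where $k(s)=s^{2-d}$ if $d\ge3$ and $k(s)=\log(1/s)$ if $d=2$.}

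Smoothness follows from (G2), and strict positivity from the strong maximum principle and Hopf's lemma. The leading singularity is the inverse Fourier transform of the principal symbol $\int_0^\infty e^{-t(|\xi|_x-i\tau\cdot\xi)}dt$. For $d\ge3$ this is an integral of shifted Cauchy densities, so it is positive, continuous away from $0$, and homogeneous of degree $2-d$. For $d=2$ the even part of the symbol is a positive multiple of $1/|\xi|$, which gives the logarithm, and the other terms contribute a bounded kernel.

\vspace{0.25cm}\noindent
(G4) \emph{If $U,V$ are disjoint nonempty open subsets of $\partial S$, then $G_\lambda(x,y)$ is not of product form on $U\times V$.}

Otherwise some nonzero $r\in C_c^\infty(V)$ would have $G_\lambda r=0$ on $U$. The solution of \eqref{resolvent} would have vanishing Cauchy data on $U$. By uniqueness in the Cauchy problem for second-order elliptic equations, it would vanish on $S$, forcing $r=0$.

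\section{Recovering the Boundary Process}

Let $X^{(1)}$ and $X^{(2)}$ satisfy A1, on domains $S_1$ and $S_2$. Let $\Sigma$ be a nonempty connected open subset of $\partial S_1$, identified by a fixed diffeomorphism with an open subset of $\partial S_2$. Write $\cR$ for the set of nonnegative, nonzero functions in $C_c^\infty(\Sigma)$. We assume:

\vspace{0.35cm}\noindent
A2: $I_r^{(1)}=I_r^{(2)}$ for every $r\in\cR$.

\vspace{0.35cm}\noindent
By (G1), the two diffusions have the same $\rho_\lambda(r)$ for all $\lambda>0$ and $r\in\cR$. Until Step 5 we fix $\lambda$ and drop it from the notation. Formulae without superscripts apply to both diffusions.

\head{Step 1. A Nearly Critical Weight} Fix distinct points $x_1,\dots,x_N\in\Sigma$, $N\ge3$, and a smooth bump function $\chi\ge0$. For small $\varepsilon$, let $r_j$ be the multiple of $\chi((x-x_j)/\varepsilon)$, in a chart about $x_j$, for which $\rho(r_j)=1$. This is the same function for both diffusions. Put
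\[
B_j=\operatorname{supp}r_j,\qquad q_j=\int r_j\,dy,\qquad \omega_j(dy)=r_j(y)\,dy/q_j,\qquad T_j\varphi=G(r_j\varphi)|_{B_j},
\]
and, for $0<t<1$,
\[
Z_j(t)=t\int r_j\,(1-tT_j)^{-1}1\,dy=q_j\sum_{l\ge0}t^{l+1}\int T_j^l1\,d\omega_j .
\]
We claim that there are numbers $m_j\asymp1/k(\varepsilon)$ such that
\begin{equation}\label{pole}
Z_j(t)=\frac{m_j}{1-t}+O(m_j),
\end{equation}
uniformly in $t$ and in small $\varepsilon$. Here $\asymp$ means that the ratio lies between positive constants independent of $\varepsilon$. Note that $m_j\to0$ as $\varepsilon\to0$.

The density of $\omega_j$ is $O(\varepsilon^{1-d})$. Hence (G3) gives, for $x,y\in B_j$ and $0<\delta<1$,
\begin{gather*}
G(x,y)\ge c\,k(\varepsilon),\qquad G(x,y)\le C_\delta\,k(\varepsilon)\ \text{ if }|x-y|\ge\delta\varepsilon,\\
\int_{|y-x|<\delta\varepsilon}G(x,y)\,\omega_j(dy)\le o_\delta(1)\,k(\varepsilon),
\end{gather*}
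where $o_\delta(1)\to0$ as $\delta\to0$, uniformly in $\varepsilon$. So $T_j1\asymp q_jk(\varepsilon)$, and $\rho(r_j)=1$ forces $q_jk(\varepsilon)\asymp1$.

Let $h=T_jh$ be the positive eigenfunction with $\int h\,d\omega_j=1$. The first bound gives $\inf h\ge c'$. The other two, with $\delta$ small and fixed, give $\sup h\le\frac12\sup h+C'$. Thus $h\asymp1$. The Markov operator $\varphi\mapsto T_j(h\varphi)/h$ therefore has a kernel bounded below by $c''\omega_j(dy)$. By Doeblin's theorem,
\[
\int T_j^l1\,d\omega_j=e_j+O(\vartheta^l),
\]
where $\vartheta<1$ is independent of $\varepsilon$, and $e_j\asymp1$ is the stationary mean of $1/h$. Summing over $l$ proves \eqref{pole}, with $m_j=q_je_j$.

\head{Step 2. Interaction of Several Weights} Let $K$ be the $N\times N$ matrix with $K_{jj}=0$ and $K_{jl}=G(x_j,x_l)$ for $j\ne l$. By (G3), there are numbers $\delta_\varepsilon\to0$ such that
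\[
(1-\delta_\varepsilon)K_{jl}\le G(x,y)\le(1+\delta_\varepsilon)K_{jl}\qquad(x\in B_j,\ y\in B_l,\ j\ne l).
\]
Take $r=\sum_jt_jr_j$ with $0<t_j<1$, and put $Z=\diag(Z_j(t_j))$. Writing $\operatorname{spr}$ for the spectral radius of a matrix, we have
\begin{equation}\label{sandwich}
\rho(r)\le1\ \Longrightarrow\ \operatorname{spr}(ZK)\le\frac1{1-\delta_\varepsilon},\qquad
\rho(r)\ge1\ \Longrightarrow\ \operatorname{spr}(ZK)\ge\frac1{1+\delta_\varepsilon}.
\end{equation}
To prove this, let $h$ be the positive eigenfunction for $r$, and set $H_j=t_j\int r_jh\,dy>0$. If $\rho(r)\le1$, then
\[
h\ge t_jT_jh+(1-\delta_\varepsilon)(KH)_j\qquad\text{on }B_j.
\]
Apply the positive operator $(1-t_jT_j)^{-1}$ and integrate against $t_jr_j$. This gives $H\ge(1-\delta_\varepsilon)ZKH$, and hence the first implication. The second follows by reversing the inequalities.

Choose a sequence $\varepsilon\to0$ along which $m_j^{(2)}/m_j^{(1)}\to\kappa_j\in(0,\infty)$ for each $j$. We claim that
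\begin{equation}\label{spr}
\operatorname{spr}\big(\diag(z_j)K^{(1)}\big)=\operatorname{spr}\big(\diag(z_j\kappa_j)K^{(2)}\big)\qquad\text{for all }z\in(0,\infty)^N.
\end{equation}
If not, we may rescale $z$ so that $1$ lies strictly between the two sides. Take $t_j=1-m_j^{(1)}/z_j$. By \eqref{pole}, $Z_j^{(1)}(t_j)\to z_j$ and $Z_j^{(2)}(t_j)\to\kappa_jz_j$. For small $\varepsilon$, \eqref{sandwich} then places $1$ strictly between $\rho^{(1)}(r)$ and $\rho^{(2)}(r)$. This contradicts A2.

\head{Step 3. Principal Minors} By continuity, \eqref{spr} persists when some $z_j$ vanish, so it holds for all principal submatrices. It follows by induction on their size that $K^{(1)}$ and $\diag(\kappa_j)K^{(2)}$ have the same principal minors. Minors of size one vanish. For a set of at least two indices, consider the two polynomials $\det(1-\diag(z)K)$ formed from the corresponding submatrices. By the induction hypothesis they can differ only in the coefficient of $\prod z_j$. By \eqref{spr} and the Perron--Frobenius theorem, they have a common zero with all $z_j>0$. So they are equal.

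The minors of size two give $\kappa_j\kappa_l=Q(x_j,x_l)$, where
\[
Q(x,y)=\frac{G^{(1)}(x,y)\,G^{(1)}(y,x)}{G^{(2)}(x,y)\,G^{(2)}(y,x)}.
\]
Hence $\kappa_1^2=Q(x_1,x_j)Q(x_1,x_l)/Q(x_j,x_l)$ for any distinct $j,l\ne1$. Since the points were arbitrary,
\[
\kappa(x)=\big(Q(x,y)Q(x,z)/Q(y,z)\big)^{1/2}
\]
does not depend on the choice of distinct $y,z\ne x$. It is a smooth positive function on $\Sigma$, and $\kappa_j=\kappa(x_j)$ in every configuration.

From now on write $K^{(1)}(x,y)=G^{(1)}(x,y)$ and $K^{(2)}(x,y)=\kappa(x)G^{(2)}(x,y)$, for $x\ne y$. The minors of size two show that
\[
K^{(i)}(x,y)=s(x,y)\,e^{\beta_i(x,y)},
\]
with a common symmetric function $s>0$ and antisymmetric functions $\beta_i$. Define the \emph{flux} of an oriented cycle as the sum of $\beta_i$ along its edges, and write
\[
F_i(x,y,z)=\beta_i(x,y)+\beta_i(y,z)+\beta_i(z,x).
\]
The minors of size three give $\cosh F_1=\cosh F_2$. The minors of size four show that, for any four points, the sum
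\begin{equation}\label{four}
\sum_{C}\Big(\prod_{\{x,y\}\in C}s(x,y)\Big)\cosh\big(\text{flux of }C\big)
\end{equation}
over the three unoriented cycles $C$ of length four is the same for $i=1,2$.

\head{Step 4. A Single Direction of Time} Each triple of distinct points is either \emph{null} ($F_2=F_1=0$), \emph{direct} ($F_2=F_1\ne0$), or \emph{reversed} ($F_2=-F_1\ne0$). We show first that no set of four points contains both a direct and a reversed triple.

Suppose that one does. For each $i$, the fluxes of the four coherently oriented faces of this tetrahedron sum to zero. Adding and subtracting these two relations shows that the direct faces and the reversed faces have total flux zero separately. So there are exactly two of each kind. Label the points $x,x',y,y'$ so that the direct faces contain the edge $xx'$ and the reversed faces contain $yy'$. Then
\[
F_1(x,x',y)=F_1(x,x',y')=:f\ne0,\qquad F_1(y,y',x)=F_1(y,y',x')=:f'\ne0 .
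\]
The cycles $(x,y,x',y')$, $(x,x',y,y')$ and $(x,x',y',y)$ have fluxes $0$, $f+f'$, $f-f'$ for $i=1$. For $i=2$ they have fluxes $0$, $f-f'$, $f+f'$. Since $\cosh(f+f')\ne\cosh(f-f')$, the equality of the sums \eqref{four} forces the last two cycles to have equal weights. That is,
\[
s(x,y)\,s(x',y')=s(x,y')\,s(x',y).
\]
The vanishing flux of the first cycle reads $\beta_1(x,y)+\beta_1(x',y')=\beta_1(x,y')+\beta_1(x',y)$. Together these give
\[
G^{(1)}(x,y)\,G^{(1)}(x',y')=G^{(1)}(x,y')\,G^{(1)}(x',y).
\]
By continuity, the four faces keep their types under small movements of $x$ and $y$. So this identity holds on an open set of pairs $(x,y)$, with $x'$ and $y'$ fixed. This contradicts (G4).

Now fix $o\in\Sigma$, and suppose that $(o,x,y)$ is direct and $(o,z,w)$ is reversed. By what we just proved, $x,y,z,w$ are distinct. Any triple consisting of $o$, one of $x,y$, and one of $z,w$ shares a tetrahedron with each of the two given triples, and so is null. The identity
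\begin{equation}\label{cocycle}
F_i(x,y,z)=F_i(o,x,y)+F_i(o,y,z)+F_i(o,z,x)
\end{equation}
then shows that $(x,y,z)$ is direct. In the same way, $(z,w,x)$ is reversed. These two triples lie in one tetrahedron, which is impossible. Hence, by \eqref{cocycle}, either $F_2\equiv F_1$ or $F_2\equiv-F_1$.

In the first case $\beta_2(x,y)-\beta_1(x,y)=\log c(y)-\log c(x)$ for some $c>0$, and $c$ is smooth, as one sees by fixing $y\ne x$. Therefore
\begin{equation}\label{conj}
\kappa(x)\,G^{(2)}(x,y)=c(x)^{-1}G^{(1)}(x,y)\,c(y)\qquad(x,y\in\Sigma,\ x\ne y).
\end{equation}
In the second case the same holds with $G^{(1)}(y,x)$ on the right. After changing $c$ by the density of $\nu^{(1)}$, this is \eqref{conj} for $\hat X^{(1)}$. The kernels are integrable, so \eqref{conj} is also an identity between operators on $C_c^\infty(\Sigma)$.

\head{Step 5. Removing the Multipliers} One of the two cases occurs for an uncountable set $\Lambda$ of values of $\lambda$. Replacing $X^{(1)}$ by $\hat X^{(1)}$ if necessary, which preserves A2, we may suppose that \eqref{conj} holds for all $\lambda\in\Lambda$, with functions $\kappa_\lambda$ and $c_\lambda$.

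By \eqref{conj} and A2,
\[
\rho_\lambda^{(2)}(\kappa_\lambda r)=\rho_\lambda^{(1)}(r)=\rho_\lambda^{(2)}(r)\qquad(r\in\cR).
\]
The spectral radius is monotone and homogeneous in $r$. Taking $r$ supported where $\kappa_\lambda>1$, or where $\kappa_\lambda<1$, would give a contradiction. So $\kappa_\lambda\equiv1$.

Next take $\lambda,\lambda'\in\Lambda$ and put $e=c_\lambda/c_{\lambda'}$. By \eqref{conj} and the last assertion of (G2), the operator $e^{-1}G_\lambda^{(1)}e-G_\lambda^{(1)}$ has order $-3$ on $\Sigma$. Its symbol of order $-2$ must vanish, which gives
\[
\big(\partial_\xi|\xi|_x-i\tau\big)\cdot\nabla\log e=0\qquad\text{for all }\xi\ne0.
\]
The real part shows that $\nabla e=0$. As $\Sigma$ is connected, $e$ is constant. Thus $G^{(2)}_\lambda=c^{-1}G^{(1)}_\lambda c$ on $\Sigma$, with one function $c$ for all $\lambda\in\Lambda$. By analyticity this holds for all $\lambda>0$.

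Finally, \eqref{abel} gives $\int r\,d\nu^{(2)}=c(x)^{-1}\int rc\,d\nu^{(1)}$ for all $x\in\Sigma$ and $r\in\cR$. So $c$ is constant, and
\begin{equation}\label{equalG}
G^{(1)}_\lambda=G^{(2)}_\lambda\ \text{ on }\Sigma\times\Sigma\ \text{ for all }\lambda>0,\qquad \nu^{(1)}=\nu^{(2)}\ \text{ on }\Sigma.
\end{equation}

\head{Step 6. The Law of the Boundary Process} Let $X$ be stationary, and take any $r_1,\dots,r_N\in\cR$ and $\lambda_2,\dots,\lambda_N>0$. The strong Markov property gives
\begin{multline}\label{moments}
E\int_{0<t_1<1,\ t_1<\dots<t_N}\ \prod_{j=2}^Ne^{-\lambda_j(t_j-t_{j-1})}\,dA_{r_1}(t_1)\cdots dA_{r_N}(t_N)\\
=\int r_1\,G_{\lambda_2}\big(r_2\,G_{\lambda_3}(\cdots G_{\lambda_N}r_N)\big)\,d\nu .
\end{multline}
The moment measures of $\cM$ are invariant under time shifts. They do not charge coincident times, because $\ell$ is continuous. So the Laplace transforms \eqref{moments} determine them. Since $\ell(t)$ has exponential moments, they in turn determine the law of $\cM$. Thus \eqref{equalG} implies that $\cM^{(1)}$ and $\cM^{(2)}$ have the same law. Because $\hat G_\lambda$ is the adjoint of $G_\lambda$, \eqref{moments} also shows that $\hat\cM$ is distributed as the image of $\cM$ under $t\mapsto-t$.

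Conversely, the stationary law of $A_r(t)$ is determined by that of $\cM$, and is unchanged by this reflection. It determines $I_r$ through \eqref{mgf}. We have proved the following.

\begin{theorem}\label{boundary}
Let $X^{(1)}$ and $X^{(2)}$ satisfy A1, and let $\Sigma$ be a nonempty connected open subset of both boundaries. The following are equivalent.
\begin{enumerate}
\item[(i)] $I^{(1)}_r=I^{(2)}_r$ for every nonnegative $r\in C_c^\infty(\Sigma)$.
\item[(ii)] The identities \eqref{equalG} hold, after $X^{(1)}$ is replaced by $\hat X^{(1)}$ if necessary.
\item[(iii)] In stationarity, the random measure $\cM^{(2)}$ of \eqref{M} has the law of $\cM^{(1)}$, or of its image under $t\mapsto-t$.
\end{enumerate}
In that case, $A_r^{(1)}(t)$ and $A_r^{(2)}(t)$ have the same stationary distribution for every $t>0$ and $r\in C_c^\infty(\Sigma)$.
\end{theorem}

Some information about the interior follows at once. The solution $u$ of \eqref{resolvent} is meromorphic in $\lambda\in\mathbb{C}$. By \eqref{green},
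\[
\int uv\,d\pi=\int r\,(\lambda-\hL)^{-1}v\,d\nu,
\]
where the resolvent is taken with the boundary condition $\hat\gamma\cdot\nabla=0$. At an eigenvalue, the leading Laurent coefficient of $r\mapsto u$ therefore has the form $\sum_j\varphi_j\int r\hat\varphi_j\,d\nu$. Here $(\varphi_j)$ and $(\hat\varphi_j)$ are nonempty, linearly independent families of eigenfunctions of $\cL$ and $\hL$. Their restrictions to $\Sigma$ remain independent, by the Cauchy uniqueness used in (G4). So the poles of $G_\lambda$ on $\Sigma\times\Sigma$ are exactly the eigenvalues of $\cL$, which are also those of $\hL$.

\begin{corollary}
Under the equivalent conditions of Theorem \ref{boundary}, the generators of $X^{(1)}$ and $X^{(2)}$ have the same set of eigenvalues.
\end{corollary}

\section{Recovering the Diffusion}

We now pass from \eqref{equalG} to the coefficients. The argument adapts the boundary control method of \citet{BK}; see \citet{KKL}. The use of exact controllability in place of self-adjointness is due to \citet{KL}, and the use of an algebra of distance functions follows \citet{BD}. We give the details because our reflection is oblique and we impose controllability on only one of the two diffusions.

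Equip $S$ with the Riemannian metric $g=a^{-1}$ and its distance $\operatorname{dist}$. Given boundary data $f$, consider the wave equation
\begin{equation}\label{wave}
\partial_t^2u=\cL u\ \text{ in }(0,\infty)\times S,\qquad u=\partial_tu=0\ \text{ at }t=0 .
\end{equation}
With the Dirichlet condition $u=f$ on $\partial S$, the map $f\mapsto u(T)$ is bounded from $L^2((0,T)\times\partial S)$ to $L^2(S)$; see \citet{LLT}. We call $X$ \emph{controllable} if, for some $T$, this map is onto for both $\cL$ and $\hL$.

Controllability holds, whatever the drift and reflection, if $S$ carries a smooth function whose Hessian with respect to $g$ is positive definite. This follows from the observability estimates of \citet{LTY}, together with the unique continuation theorem of \citet{Tataru}. In particular, it holds when $a$ is constant. More general geometric conditions are given by \citet{BLR}.

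In addition to A1 and A2, we assume one of the following.

\vspace{0.35cm}\noindent
A3(a): $X^{(1)}$ and $X^{(2)}$ are both reversible.

\vspace{0.15cm}\noindent
A3(b): $\Sigma=\partial S_1=\partial S_2$, and $X^{(1)}$ is controllable.

\vspace{0.35cm}
Both are invariant under time reversal, so we may suppose that \eqref{equalG} holds. It then holds for $\hat G_\lambda$ as well. The two cases can be treated together by letting ``boundary data $f$'' mean $-\gamma\cdot\nabla u=f$ in case (a) and $u=f$ in case (b). We use the following notation.
\begin{itemize}
\item $u^f$ solves \eqref{wave} with boundary data $f\in C_c^\infty((0,\infty)\times\Sigma)$. It is smooth and grows at most exponentially in $t$.
\item $P(\lambda)f$ solves $\cL u=\lambda u$ with boundary data $f\in C_c^\infty(\Sigma)$.
\item $\cL^0$ is the operator $\cL$ on $L^2(S,\pi)$ with zero boundary data. Its adjoint is $\hL^0$.
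\item $W(t)\varphi$ solves $\partial_t^2u=\cL^0u$ with $u(0)=0$ and $\partial_tu(0)=\varphi$.
\item $O^s=\{x\in S:\operatorname{dist}(x,O)<s\}$, and $(\cdot,\cdot)$ is the inner product of the real space $L^2(S,\pi)$.
\end{itemize}

We shall use approximate controllability, which is the standard consequence of finite propagation speed and the theorem of \citet{Tataru}; see \citet{KKL} and \citet{KL}. It holds for both $\cL$ and $\hL$, and reads as follows.

\vspace{0.25cm}\noindent
(AC) \emph{If $O$ is a nonempty open subset of $\Sigma$, the states $u^f(s)$ with $f\in C_c^\infty((0,s)\times O)$ form a dense subspace of $L^2(O^s)$. If $O$ is a nonempty open subset of $S$, the functions $W(t)\varphi$ with $0<t<s$ and $\varphi\in L^2(O)$ span a dense subspace of $L^2(O^s)$.}

\head{Step 1. An Isomorphism of the State Spaces} Green's formula \eqref{green} gives
\[
(\lambda-\lambda')\big(P(\lambda)f,\hat P(\lambda')f'\big)=
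\begin{cases}
\int(f\,\hat G_{\lambda'}f'-f'\,G_\lambda f)\,d\nu&\text{in case (a)},\\[2pt]
\int(f'\,G_\lambda^{-1}f-f\,\hat G_{\lambda'}^{-1}f')\,d\nu&\text{in case (b)}.
\end{cases}
\]
The right side is the same for both diffusions. For large $z$, the Laplace transform of $u^f$ at $z$ is $P(z^2)$ applied to that of $f$. By uniqueness of Laplace transforms,
\begin{equation}\label{pairing}
\big(u_1^f(t),\hat u_1^{f'}(t')\big)=\big(u_2^f(t),\hat u_2^{f'}(t')\big)\qquad(t,t'\ge0).
\end{equation}

Fix $T$ larger than both diameters and, in case (b), large enough for controllability. Write $U_if=u_i^f(T)$ and $\hat U_if=\hat u_i^f(T)$. By (AC), these four maps have dense range. We claim that there are bounded invertible operators $J,\hat J:L^2(\pi^{(1)})\to L^2(\pi^{(2)})$ with
\begin{equation}\label{J}
JU_1=U_2,\qquad \hat J\hat U_1=\hat U_2,\qquad (Ju,\hat Jv)=(u,v).
\end{equation}
In case (a), $\hat U_i=U_i$, and \eqref{pairing} defines a unitary $J=\hat J$. In case (b), extend \eqref{pairing} at $t=t'=T$ to square integrable data. If $U_1f=0$, then $U_2f$ is orthogonal to the range of $\hat U_2$, and so vanishes. Since $U_1$ is onto, $JU_1=U_2$ defines $J$, which is bounded by the open mapping theorem. The same argument defines $\hat J$, and \eqref{pairing} gives the last identity in \eqref{J}. That identity shows that $J$ and $\hat J$ are bounded below. They have dense range, so they are invertible.

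Taking $t'=T$ in \eqref{pairing} now shows that $Ju_1^f(t)=u_2^f(t)$ for all $t$. Likewise $\hat J\hat u_1^f(t)=\hat u_2^f(t)$. Hence $JP_1(\lambda)=P_2(\lambda)$ for large $\lambda$. For fixed large $\lambda'$, the functions $P_1(\lambda)f$ with large $\lambda\ne\lambda'$ span a dense subspace, by (AC) and uniqueness of Laplace transforms. Also
\[
(\lambda'-\cL^0)^{-1}P(\lambda)f=\frac{P(\lambda)f-P(\lambda')f}{\lambda'-\lambda}.
\]
So $J$ intertwines the resolvents, and therefore
\begin{equation}\label{intertwine}
J\cL_1^0=\cL_2^0J,\qquad JW_1(t)=W_2(t)J,
\end{equation}
with equality of domains. Taking adjoints gives the same relations for $\hat J$, $\hL^0$ and $\hat W$.

\head{Step 2. The Isomorphism Is Local} Call bounded real functions $\varphi_1$ on $S_1$ and $\varphi_2$ on $S_2$ \emph{matched} if $J\varphi_1=\varphi_2J$ as multiplication operators. By \eqref{J}, this implies $\hat J\varphi_1=\varphi_2\hat J$. Let $\cA_i\subseteq C(S_i)$ be the set of continuous functions that have a continuous match. Similar operators have the same spectrum, so matching preserves the supremum norm. It is thus an isometric isomorphism between closed unital algebras $\cA_1$ and $\cA_2$. We show that $\cA_i=C(S_i)$.

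Let $O\subseteq\Sigma$ be open. By (AC), both $J$ and $\hat J$ map $L^2(O^s)\subseteq L^2(\pi^{(1)})$ onto the corresponding subspace of $L^2(\pi^{(2)})$. By \eqref{J}, $J$ also maps the orthogonal complements onto each other. So the two indicators of $O^s$ are matched. Integrating over $s$, we see that the two functions $\operatorname{dist}(\cdot,O)$ are matched. Shrinking $O$ to a point gives:
\begin{equation}\label{dist}
\operatorname{dist}_1(\cdot,y)\ \text{ and }\ \operatorname{dist}_2(\cdot,y)\ \text{ are matched for every }y\in\Sigma.
\end{equation}
Next, let $\varphi_1,\varphi_2$ be continuous and matched, and let $\delta>\min\varphi_1$. The indicators of $O_i=\{\varphi_i<\delta\}$ are matched, being monotone limits of continuous functions of $\varphi_i$. The same argument, now using \eqref{intertwine} and the second part of (AC), shows that $\operatorname{dist}_1(\cdot,O_1)$ and $\operatorname{dist}_2(\cdot,O_2)$ are matched.

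Say that $x\in S_1$ is \emph{separated} if $\cA_1$ distinguishes it from every other point. In that case $\cA_1$ contains a nonnegative function that vanishes only at $x$, namely $\sum_j2^{-j}(\varphi_j-\varphi_j(x))^2$, where $(\varphi_j)$ is dense in its unit ball. Letting $\delta\downarrow0$ above, we get $\operatorname{dist}(\cdot,x)\in\cA_1$.

All points $x$ sufficiently close to a given point of $\Sigma$ are separated. Indeed, suppose $x'$ has the same distances as $x$ to all points of $\Sigma$. Then $x'$ is also close to the given point. So $x$ and $x'$ have the same nearest boundary point and the same distance to it, and they coincide. By \eqref{dist}, $x$ is separated.

Suppose now that all points near an interior point $z$ are separated. Then so is every $x\ne z$ in a normal geodesic ball about $z$ that lies in the interior, since $x$ is determined by the value and gradient of $\operatorname{dist}(x,\cdot)$ at $z$. The radii of such balls are locally bounded below, and the interior is connected. So every interior point is separated. Hence $\cA_1$ contains the distances to all interior points, and it equals $C(S_1)$ by the Stone--Weierstrass theorem. The same reasoning applies to $\cA_2$.

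An algebra isomorphism of $C(S_1)$ onto $C(S_2)$ is induced by a homeomorphism $\Phi:S_1\to S_2$. By \eqref{dist}, $\Phi$ fixes $\Sigma$ pointwise. With $w=J1$, we have
\begin{equation}\label{composition}
J\varphi=w\cdot(\varphi\circ\Phi^{-1})\qquad(\varphi\in C(S_1)).
\end{equation}

\head{Step 3. Identifying the Coefficients} If $\varphi$ is smooth with compact support in the interior, it lies in the domain of every power of $\cL_1^0$. By \eqref{intertwine} and elliptic regularity, $J\varphi$ is smooth. Taking $\varphi$ locally equal to $1$ shows that $w$ is smooth in the interior. The same applies to $J^{-1}1$, and \eqref{composition} shows that $w\cdot(J^{-1}1)\circ\Phi^{-1}=1$. So $w$ has no interior zeros. It follows that $\Phi^{-1}$ is smooth in the interior, and by symmetry so is $\Phi$. Moreover,
\begin{equation}\label{gauge}
\cL_2\big(w\cdot\varphi\circ\Phi^{-1}\big)=w\cdot(\cL_1\varphi)\circ\Phi^{-1}.
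\end{equation}
The second-order terms show that $\Phi$ is a Riemannian isometry of the interiors. It therefore preserves the distance to the boundary and the geodesics normal to the boundary. In boundary normal coordinates it does not depend on the normal variable, so it is a diffeomorphism of $S_1$ onto $S_2$.

In case (a), $\cL_2^0w=J\cL_1^01=0$, so $w$ is constant. In case (b), \eqref{gauge} gives $\cL_2w=0$ in the interior. Also $w=P_2(\lambda)1/(P_1(\lambda)1\circ\Phi^{-1})$ is continuous and equal to $1$ on the boundary. So $w\equiv1$ by the maximum principle. In both cases \eqref{gauge} says that $\Phi$ carries $\cL_1$ to $\cL_2$. We use $\Phi$ to identify the two domains.

In case (a), both reflection fields are normal with respect to $g$, so $\gamma_1=c\gamma_2$ with $c>0$. Then $G_\lambda^{(2)}r=G_\lambda^{(1)}(cr)$, and \eqref{abel} and \eqref{equalG} give $c=1$ on $\Sigma$.

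In case (b), \eqref{equalG} gives $(\gamma_1-\gamma_2)\cdot\nabla P(\lambda)f=0$ on the boundary, for every $f$. Fix a boundary point $y$, and take a nonzero $f\ge0$ that vanishes near $y$. By Hopf's lemma, $\gamma_1-\gamma_2$ is tangential at $y$. Taking $f$ arbitrary then shows that it is zero.

Conversely, a diffeomorphism with these properties carries \eqref{eigen} for $X^{(1)}$ to \eqref{eigen} for $X^{(2)}$ whenever $r$ is supported in $\Sigma$. This establishes our second theorem.

\begin{theorem}\label{interior}
Let $X^{(1)}$ and $X^{(2)}$ satisfy A1, let $\Sigma$ be a nonempty connected open subset of both boundaries, and assume A3(a) or A3(b). Then the following are equivalent.
\begin{enumerate}
\item[(i)] $I^{(1)}_r=I^{(2)}_r$ for every nonnegative $r\in C_c^\infty(\Sigma)$.
\item[(ii)] After $X^{(1)}$ is replaced by $\hat X^{(1)}$ if necessary, there is a $C^\infty$ diffeomorphism $\Phi:S_1\to S_2$, equal to the identity on $\Sigma$, that carries $\cL_1$ to $\cL_2$ and carries $\gamma_1$ to a positive multiple of $\gamma_2$, the multiple being $1$ on $\Sigma$.
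\end{enumerate}
In that case, $\Phi(X^{(1)})$ has the same transition law as $X^{(2)}$.
\end{theorem}

The multiple cannot be determined off $\Sigma$. It only changes the unit in which $\ell$ is measured there.

\section{Examples}

\begin{example}\textit{Constant Covariance:}
Let $\partial S$ be connected, and consider two diffusions on $S$ with the same constant covariance, and with arbitrary smooth drifts and reflection fields. Take $\Sigma=\partial S$. Then A3(b) holds, and a Euclidean isometry that fixes $\partial S$ is the identity. So the two diffusions have the same rate functions if and only if
\[
(\mu_2,\gamma_2)=(\mu_1,\gamma_1)\qquad\text{or}\qquad(\mu_2,\gamma_2)=(2a\nabla\log p_1-\mu_1,\ \gamma_1-2\tau_1).
\]

Both alternatives occur. For standard Brownian motion in the unit disk, let $\gamma=n+c\,\mathbf{t}$, where $\mathbf{t}$ is the unit tangent and $c\ne0$ is constant. Then $p$ is constant, and time reversal changes $c$ to $-c$. No boundary rate function distinguishes these two processes. By Theorem \ref{interior}, every other diffusion satisfying A1 with the same boundary and the same rate functions is one of the two in different coordinates. \hfill$\square$
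\end{example}

\begin{example}\textit{The CLT Does Not Identify the Model:}
Let $X^{(1)}$ be normally reflected standard Brownian motion on any $S$ allowed by A1. Choose a nonzero smooth $\varphi$, with compact support in the interior, such that
\begin{equation}\label{phi}
\int_S|\nabla\varphi|^2dx=2\int_S\varphi\,dx,\qquad m:=1+\Delta\varphi>0.
\end{equation}
To construct it, take $\varphi_0=\varphi_1+\delta\varphi_2$, with $\varphi_1\ne0$, $\int\varphi_1=0$ and $\int\varphi_2=1$. Then $\varphi=2\delta\varphi_0/\int|\nabla\varphi_0|^2$ satisfies \eqref{phi} for small $\delta>0$.

Let $X^{(2)}$ have generator $(2m)^{-1}\Delta$ and $\gamma=n$. It is reversible, with stationary density $m/|S|$. For $r\in C^\infty(\partial S)$, $r\ge0$, the generalized Poisson equation for $X^{(1)}$ is
\[
\tfrac12\Delta u=-\alpha\ \text{ in }S,\qquad n\cdot\nabla u=r\ \text{ on }\partial S .
\]
The function $u-2\alpha\varphi$ solves the corresponding equation for $X^{(2)}$, with the same $\alpha$. Since $\int\nabla u\cdot\nabla\varphi=2\alpha\int\varphi$, Theorem 2.1 of \citet{GW} and \eqref{phi} give
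\[
\eta_2^2=\frac1{|S|}\int_S|\nabla u-2\alpha\nabla\varphi|^2dx
=\eta_1^2+\frac{4\alpha^2}{|S|}\Big(\int_S|\nabla\varphi|^2dx-2\int_S\varphi\,dx\Big)=\eta_1^2 .
\]
So every such boundary functional obeys the same strong law and the same CLT under the two models.

However, the metric of $X^{(2)}$ is not flat. If it were, then $\log m$ (for $d=2$) or $m^{(d-2)/4}$ (for $d\ge3$) would be harmonic. Since $m=1$ near $\partial S$, this would force $m\equiv1$ and $\varphi\equiv0$. By Theorem \ref{interior}, every open piece of the boundary, however small, supports a weight $r$ whose large deviations distinguish the two models. \hfill$\square$
\end{example}

\end{document}
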